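# How Far Trimming Can Improve a Purely Random Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random forest often forecasts better when its most extreme trees are trimmed away before averaging. We determine how large this gain can be for infinitely many trees with uniformly random splits and a tuned node size. The model has $q\ge2$ uniformly distributed predictors, a bounded response whose conditional distribution has Hölder smoothness $s\in(1,2]$, and a fixed interior test point. We find the exact exponent of the trimmed opinion pool's worst-case convergence rate. It is the same for every fixed trimming level strictly between 0% and 50%, and it is strictly better than the linear opinion pool's. We then prove a lower bound for all trimming levels set in advance, including the median and levels that vary with the sample size. None attains the minimax exponent. For $s=2$, as $q$ grows, the best trimming closes a fraction $3-2\sqrt2\approx17\%$ of the gap between the linear pool's exponent and the minimax exponent. The same trees attain the minimax rate, up to logarithms, when they are trimmed by the diameters of their leaves.

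**Keywords:** trimmed opinion pool • linear opinion pool • random forest • convergence rate • lower bound • large deviations

## 1. Introduction

An analyst who grows a random forest obtains hundreds of forecasts and must turn them into one. The standard choice is to average them (Breiman 2001). When each tree reports a distribution, this average is a linear opinion pool (Meinshausen 2006). Grushka-Cockayne et al. (2017) replace it with the trimmed opinion pool of Jose et al. (2014) and report better forecasts on six of seven data sets.

Part of that improvement lies outside their theory. In their normal model, trimming leaves the limiting pool's mean unchanged, and in their binary model it is unnecessary. Yet in their data, trimming also improves point forecasts and binary-event forecasts. They suggest that a forest contains a few "wild" trees, which by chance fail to split on an important predictor, and that trimming removes them.

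This suggestion raises two questions. Do wild trees matter enough for trimming to change the rate at which a forest learns? If so, how much of their damage can trimming undo? We answer both for purely random trees, whose split variables and split points are drawn uniformly. We assume uniform predictors, a bounded response, smoothness $1<s\le2$, an interior test point, and infinitely many trees. Our results do not cover splits fitted to the responses.

Averages of purely random trees are well studied. Arlot and Genuer (2014) compute the bias of uniformly split forests of fixed depth. Klusowski (2021) shows that averaging midpoint-split trees cannot attain the minimax rate. A recent preprint, *Refit or Average?* (2027), gives bounds of this kind for linear signals, uniform splits, and stopping by leaf size. Bettinger et al. (2025, 2026) identify elongated cells as the obstacle to optimal rates for random trees. Mourtada et al. (2020) attain the minimax rate for $s\le2$ by changing how trees are grown. Roy and Larocque (2012) study median aggregation empirically. We know of no earlier rate for a trimmed forest in the range $s>1$, where pooling must cancel the trees' first-order errors as well as resist outliers.

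Our first main result is the exact worst-case exponent of the trimmed pool at any fixed level. Trimming improves on averaging by a power of the sample size. Our second is a ceiling on every trimming level set in advance. The ceiling lies strictly below the minimax exponent, and fixed trimming nearly reaches it when there are many predictors.

The ceiling comes from the crowd's own diversity. Ordinary trees make sizable errors that cancel in the pool, and these errors determine where trimming begins. A moderately wild tree makes an error of the same size that does not cancel. Its forecast looks ordinary, so it stays in the pool. Its leaf does not look ordinary, and we show that trimming by leaf diameter recovers the minimax rate up to logarithms.

## 2. Theoretical Forecasting Environment

Fix $q\ge2$ and $1<s\le2$. The training set has $N$ independent and identically distributed (iid) rows. In each row, the predictors are uniform on $[0,1]^q$, and the response $y\in[0,1]$ has conditional cumulative distribution function (cdf) $F(z\mid\cdot)$. We forecast a new response at a fixed point $\mathbf x\in(0,1)^q$.

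**Assumption 1 (Smoothness).** *For every $z$, the function $f=F(z\mid\cdot)$ is differentiable, with $\|\nabla f\|\le1$ and $\|\nabla f(\xi)-\nabla f(\xi')\|\le\|\xi-\xi'\|^{s-1}$ for all $\xi,\xi'\in[0,1]^q$.*

### 2.1. Trees and Pools

A tree starts from the unit cube and splits every cell holding more than $n$ rows, where $n$ is the node size. Each split chooses a predictor uniformly at random and a point uniformly along that side of the cell. Rows are not resampled. Tree $i$ reports $F_i$, the empirical cdf of the responses in the leaf containing $\mathbf x$. An empty leaf reports $F_i(z)=1/2$ for $0\le z<1$.

For a bounded random variable $X$ with quantile function $Q$, let
$$M_\alpha(X)=\frac1{1-2\alpha}\int_\alpha^{1-\alpha}Q(\nu)\,d\nu\quad(0\le\alpha<\tfrac12),\qquad M_{1/2}(X)=Q(\tfrac12).$$
The *limiting trimmed opinion pool* $\vec F_\alpha(z)$ is $M_\alpha$ applied to the law of $F_i(z)$ given the training set. For $\alpha<1/2$, it is the almost sure limit of the usual trimmed pool as the number of trees grows. The levels $0$ and $1/2$ give the linear pool and the median forecast.

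**Definition 1 (Risk).** The worst-case risk at node size $n$, and the risk after tuning $n$, are
$$R_\alpha(N,n)=\sup_F E\int_0^1\big(\vec F_\alpha(z)-F(z\mid\mathbf x)\big)^2dz,\qquad R_\alpha(N)=\min_{1\le n\le N/\log N}R_\alpha(N,n).$$
The supremum is over all $F$ satisfying Assumption 1.

The integral is the excess continuous ranked probability score. That score is twice the linear quantile score integrated over all quantile levels (Gneiting and Ranjan 2011). The integral bounds the squared error of the pool's mean, with equality for binary responses. All our lower bounds use binary responses. Hence our results also hold for the excess mean squared error of point forecasts and for the excess Brier score.

**Definition 2 (Index).** A pool has *index* $\theta$ if its tuned risk is $N^{-2\theta/(1+2\theta)+o(1)}$.

A larger index is better. The minimax rate $N^{-2s/(2s+q)}$, which no forecasting method can beat, corresponds to the index $s/q$ (Stone 1980).

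### 2.2. Wild Trees

Let $v=n/N$. An ordinary leaf has volume about $v$ and sides about $v^{1/q}$. A wild leaf has a side of length $v^a$ with $a<1/q$. Lemma 1 in the appendix makes precise the sense in which such leaves have frequency $v^{I(a)}$, where
$$I(a)=\frac2q\Big(\sqrt{1-a}-\sqrt{(q-1)a}\Big)^2. \tag{1}$$
For $u>0$, the $u$th moment of a leaf's diameter is then governed by
$$\theta(u)=\min_{0<a\le1/q}\{ua+I(a)\}=\frac{2+u-\sqrt{(2+u)^2-8u/q}}{2}<\frac uq. \tag{2}$$

## 3. Trimming the Trees in a Purely Random Forest

All results below concern the environment of Section 2. Their proofs are in the appendix.

### 3.1. Fixed Trimming Levels

We begin with a benchmark, which is close to the results on averaging cited in the introduction.

**Proposition 1.** *The limiting linear opinion pool has index $\theta_L=\theta(s)$.*

The next result gives the exact gain from trimming.

**Proposition 2.** *For every fixed $0<\alpha<1/2$, the limiting trimmed opinion pool has index*
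$$\theta_T=\frac1q+I\Big(\frac1{sq}\Big)=\frac1q+\frac{2\big(\sqrt{sq-1}-\sqrt{q-1}\big)^2}{sq^2}.$$
*Moreover, $\theta_L<\theta_T<s/q$.*

To interpret this result, suppose $f$ has zero slope at $\mathbf x$ in the first predictor but curves upward in that direction. A leaf whose first side is $v^a$ errs upward by about $v^{sa}$. Such leaves add $v^{sa+I(a)}$ to the linear pool's bias, and the worst $a$ gives $\theta_L$.

A slope in another predictor spreads the ordinary trees' forecasts over a range of about $v^{1/q}$. Trimming caps the influence of errors beyond that range. It does nothing about leaves with $a\ge1/(sq)$, and the boundary case gives $\theta_T$.

### 3.2. A Ceiling for All Trimming Levels

One might hope to remove the remaining wild trees by narrowing the retained range as the sample grows, or by using the median. The following result limits what either step can achieve.

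**Proposition 3.** *Let $\theta_C=\theta_T+(s-1)/(sq^2)$. Then $\theta_C<s/q$, and*
$$\inf_{0\le\alpha\le1/2}R_\alpha(N)\ \ge\ N^{-2\theta_C/(1+2\theta_C)-o(1)}.$$

Here the trimming level and node size may depend on $N$, $s$, $q$, and $\mathbf x$, but not on the data. The gap $\theta_C-\theta_T$ has order $1/q^2$, whereas the gap to the minimax index has order $1/q$.

**Example 1.** Let $s=2$. As $q\to\infty$, we have $q\theta_L\to1$, while $q\theta_T$ and $q\theta_C$ both tend to $4-2\sqrt2$. The corresponding minimax value is $2$. In this limit, any fixed trimming level closes a fraction $3-2\sqrt2$ of the gap, and no schedule of levels closes more. □

### 3.3. Events with No Flat Direction

The worst cases above involve a predictor with little or no slope at $\mathbf x$. If every predictor has a slope, a long leaf usually produces an extreme forecast. Trimming then does better, although it still misses the minimax index.

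**Proposition 4.** *Restrict the supremum in Definition 1 to binary responses for which $f=\Pr(y=0\mid\cdot)$ satisfies $|\partial_jf(\mathbf x)|\ge1/(8q)$ for all $j$. The limiting linear pool still has index $\theta_L$. For every fixed $0<\alpha<1/2$, the limiting trimmed pool has index*
$$\theta_G=\frac1q+\theta(s-1)<\frac sq.$$

**Table 1.** Rate Exponents $2\theta/(1+2\theta)$ When $s=2$

| $q$ | Linear pool | Fixed trimming | Ceiling on trimming | Fixed trimming, no flat direction | Minimax |
|---|---|---|---|---|---|
| 2 | 0.540 | 0.559 | 0.603 | 0.638 | 0.667 |
| 5 | 0.297 | 0.324 | 0.342 | 0.405 | 0.444 |
| 10 | 0.170 | 0.192 | 0.198 | 0.252 | 0.286 |

*Note.* The ceiling concerns the full class of Assumption 1. The fifth column concerns the smaller class of Proposition 4.

### 3.4. Trimming by Shape

The trees themselves contain enough information to pass the ceiling. Define the *shape-trimmed pool* as the limiting average of those trees whose leaf at $\mathbf x$ has diameter at most $v^{1/q}\log N$. If such trees have probability zero, the pool reports as an empty leaf does. This rule applies the shape regularity idea of Bettinger et al. (2025) at the pooling stage.

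**Proposition 5.** *With $n=\lceil N^{2s/(2s+q)}\rceil$, the shape-trimmed pool has worst-case risk at most $N^{-2s/(2s+q)}(\log N)^{O(1)}$.*

## 4. Conclusion

For purely random forests, the explanation proposed by Grushka-Cockayne et al. (2017) holds in a strong form. Wild trees determine the linear pool's worst-case rate, and trimming improves that rate for probability, point, and binary-event forecasts. The improvement has a limit, because some wild trees hide within the spread of ordinary forecasts. No preset trimming level reaches the minimax exponent, whereas trimming on the shape of the leaf does.

We have not determined the exact index of the median forecast, or whether the ceiling is attained for a given $q$. Data-driven trimming levels and splits fitted to the responses also remain open.

## Appendix

**Notation.** Write $L=\log N$, $p=1/q$, and $\delta=\min_j\min(x_j,1-x_j)$. Limits are taken as $N\to\infty$, uniformly in $n$. Because $1/N\le v\le1/L$, we have $v\to0$, and a factor $v^{o(1)}$ is also $N^{o(1)}$. The symbols $\lesssim$ and $\gtrsim$ hide constants that do not depend on $N$, $n$, or $f$.

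Continue splitting the cell containing $\mathbf x$ forever. This gives cells $C_0\supset C_1\supset\cdots$, independent of the data, with sides $\ell_j(t)$ and volumes $V_t$. Call $V_t/V_{t-1}$ the *ratio* of step $t$. Let $\tau$ be the first $t$ with $V_t\le v$. The *ideal leaf* $C_\tau$ has sides $\ell_j$, volume $V$, and diameter $D$. Its parent $C_{\tau-1}$ has diameter $\bar D$.

**Properties of $I$.** For $0<a\le p$, put
$$\rho=\sqrt{pa}+\sqrt{(1-p)(1-a)},\qquad\lambda_1=2\rho\sqrt{\frac pa},\qquad\lambda_2=2\rho\sqrt{\frac{1-p}{1-a}}.$$
Direct calculation gives
$$\frac{2p}{\lambda_1}+\frac{2(1-p)}{\lambda_2}=1,\qquad a\lambda_1+(1-a)\lambda_2=2\rho^2=2-I(a),\qquad -I'(a)=\lambda_1-\lambda_2. \tag{3}$$
The function $I$ is strictly convex, and $-I'$ falls from $\infty$ to $0$ on $(0,p]$. Thus $ua+I(a)$ has a unique minimizer $a<p$. There $\lambda_1-\lambda_2=u$, and the minimum is $\theta=2-\lambda_2$. The first identity in (3) gives $\theta<1$ and $\theta(2+u-\theta)=2pu$. This proves (2) and shows that $\theta(1)>2/(3q)$.

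We also need two bounds at $a=p/s$:
$$0<-I'(p/s)\le2\sqrt s-\sqrt2<s,\qquad I(p/s)=\frac{2(s-1)^2}{s(\sqrt{sq-1}+\sqrt{q-1})^2}\le\frac{(s-1)^2}{sq}\le\frac1{2q}. \tag{4}$$
The first uses $\rho\le1$ and $p\le1/2$. The second uses $4(q-1)\ge2q$.

**Lemma 1 (Side lengths).**

(a) *For each $u>0$, $E[\tau\bar D^u]\le v^{\theta(u)-o(1)}$.*

(b) *Fix $0<a\le p$ and $\eta>0$. Put $a_1=a$ and $a_j=(1-a)/(q-1)$ for $j>1$. Let $W(a,\eta)$ be the event that $\tau\le\log^2(1/v)$ and that, for every $j$, the $j$th sides of both $C_\tau$ and $C_{\tau-1}$ lie in $[v^{a_j+\eta},v^{a_j-\eta}]$. Then $\Pr(W(a,\eta))\ge v^{I(a)+o(1)}$ and $\Pr(W(p,\eta))\to1$.*

**Proof.** Suppose the relative position of $x_j$ in its interval is uniform before a cut. Then the ratio has density $2r$ on $(0,1)$, and the new relative position is uniform and independent of the ratio.

At the first cut in coordinate $j$, the ratio lies in $[\delta,1]$. The new relative position $w$ has density $x_j/w^2$ on $(x_j,1)$ and $(1-x_j)/(1-w)^2$ on $(0,x_j)$. This density lies in $[\delta,1/\delta]$.

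Now replace the first ratio in each coordinate by an independent draw from the density $2r$. Let $P_0$ be the law under which steps are iid, with a uniform coordinate and an independent ratio of density $2r$. Coordinates evolve independently given the order in which they are cut. Hence the modified sequence has a density between $\delta^q$ and $\delta^{-q}$ with respect to $P_0$.

For (a), take $0<\theta'<\theta(u)$. Since $V_\tau\le v$,
$$\tau\bar D^u\lesssim\sum_{j=1}^q\sum_{t\ge0}(t+1)\,\ell_j(t)^u\,(v/V_{t+1})^{\theta'}.$$
The first ratios affect each expectation by a bounded factor. Therefore $E[\ell_j(t)^uV_{t+1}^{-\theta'}]\lesssim m^t$, where
$$m=\frac{2p}{2+u-\theta'}+\frac{2(1-p)}{2-\theta'}<1$$
by (3). Summing gives $E[\tau\bar D^u]\lesssim v^{\theta'}$, which proves (a).

For (b), let $T=\log(1/v)$. Let $S_j(t)$ be the sum of the negative logarithms of the modified ratios in coordinate $j$ up to step $t$. Define another law $P_1$ with iid steps. It chooses coordinate 1 with probability $2p/\lambda_1$ and each other coordinate with probability $2p/\lambda_2$. The negative log ratio is exponential with rate $\lambda_1$ or $\lambda_2$, respectively. Under $P_1$, the walk $S_j$ has drift $a_j/(2\rho^2)$. Over $t$ steps,
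$$\frac{dP_0}{dP_1}=\exp\Big\{(\lambda_1-2)S_1(t)+(\lambda_2-2)\sum_{j>1}S_j(t)\Big\}.$$

Fix $\varepsilon>0$ and put $t_1=\lceil2\rho^2(1+\varepsilon)T\rceil$. By the strong law of large numbers, the following event has $P_1$-probability tending to one, for a suitable $o(T)$. The replacements used by step $t_1$ have logarithms $o(T)$, and $S_j(t)=ta_j/(2\rho^2)+o(T)$ for all $j$ and $t\le t_1$.

On this event, $-\log\ell_j(t)=S_j(t)+o(T)$ and $\tau=2\rho^2T+o(T)$, so $W(a,\eta)$ holds. By (3), the likelihood ratio at step $t_1$ is $v^{(1+\varepsilon)I(a)+o(1)}$. Letting $\varepsilon\downarrow0$ gives the lower bound. When $a=p$, we have $P_1=P_0$, and the density bound $\delta^{-q}$ gives the last claim. □

Let $Z$ record $\tau$, the coordinates cut in the first $\tau$ steps, and the side lengths of $C_\tau$ and $C_{\tau-1}$. Write the center of $C_\tau$ as $(x_j+\ell_jU_j)_{j\le q}$, so that $U\in[-\frac12,\frac12]^q$.

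**Lemma 2 (Position).** *When $\bar D\le\delta/2$, the density of $U$ given $Z$ is at least $\exp(-4\tau\bar D/\delta)$ throughout $[-\frac12,\frac12]^q$. Consequently, there is a uniform vector $U'$ on this cube, independent of $Z$, with $\Pr(U\ne U'\mid Z)\le4\tau\bar D/\delta$.*

**Proof.** Consider one coordinate after $K$ cuts. Let $\Lambda_K(c,d)$ be the density of its interval $(c,d)$, where $0<c<x_j<d<1$. This density is a sum over the possible orders of left and right cuts. Each term integrates the product of $K$ reciprocal interval lengths over the other $K-2$ cut points. The left cuts increase to $c$, and the right cuts decrease to $d$. The expression does not involve $x_j$.

Suppose $(c,d)$ and $(c+h,d+h)$ both lie in $[\delta/2,1-\delta/2]$. Take the piecewise linear map that fixes $0$ and $1$ and shifts $[c,d]$ by $h$. Its slopes lie between $e^{-2|h|/\delta}$ and $e^{2|h|/\delta}$. It changes each length and each differential in the integral by such a factor. Hence
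$$\Lambda_K(c+h,d+h)\le e^{4K|h|/\delta}\Lambda_K(c,d).$$

Condition on $Z$ and on whether $C_\tau$ is the left or right daughter. Only a common translation of parent and daughter remains undetermined. Neither the density of the last cut nor the stopping condition depends on this translation. Its density is therefore proportional to a product of the functions $\Lambda_K$, on the set of translations with $\mathbf x\in C_\tau$. The vector $U$ maps that set affinely onto the cube.

If $\bar D\le\delta/2$, any two values of the density differ by a factor of at most $e^{4\tau\bar D/\delta}$. This gives the first claim. A maximal coupling given $Z$ gives the second, whose bound is trivial when $\bar D>\delta/2$. □

We regard $U'$ as part of the tree's randomness. Fix $z$ and let $f=F(z\mid\cdot)$. Let $b$ be the average of $f-f(\mathbf x)$ over $C_\tau$. With $g=\nabla f(\mathbf x)$, Assumption 1 gives
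$$b=A+B,\qquad A=\sum_jg_j\ell_jU_j,\qquad|B|\le D^s.$$
Define $A'$ by using $U'$ in place of $U$. Each of $|b|$, $|A'|$, and $|A-A'|$ is at most $D$. Given $Z$, the variable $A'$ is symmetric about zero. If $g\neq0$, its conditional density is at most $1/w$, where $w=\max_j|g_j|\ell_j$.

**Test models.** Let $\kappa=1/(8q)$ and $g\in[0,\kappa]^q$. Our lower bounds use binary responses with $\Pr(y=0\mid\xi)$ equal to
$$f_0(\xi)=\tfrac12+g\cdot(\xi-\mathbf x)\qquad\text{or}\qquad f_1(\xi)=f_0(\xi)+\kappa|\xi_1-x_1|^s. \tag{5}$$
Both satisfy Assumption 1, take values in $[3/8,11/16]$, and equal $1/2$ at $\mathbf x$. Their biases are $b_0=A$ and $b_1=A+B$, with $B\ge\kappa\ell_1^s/12$.

Let $\zeta=\min\{1,L/\sqrt{NV}\}$. Call a tree *regular* if its leaf is $C_\tau$ and $|F_i(z)-f(\mathbf x)-b|\le\zeta$. Let $Y$ be the probability, given the training set, that a tree is not regular.

**Lemma 3 (Sampling error).**

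(a) *$E\tau^2\lesssim L^2$, and $E\min\{1,hv/V\}\lesssim L^2h$ for all $h\ge N^{-2}$.*

(b) *$E\zeta^2+EY^2\lesssim L^4/n$.*

(c) *$R_\alpha(N,n)\gtrsim1/(nL^q)$ uniformly in $0\le\alpha\le1/2$. This also holds for the class in Proposition 4.*

**Proof.** (a) Given the past, each ratio has density at most 2 and mean at most $3/4$. Thus $\Pr(\tau>t)\le N(3/4)^t$, which gives $E\tau^2\lesssim L^2$. For $r\le1$, the event $V\le rv$ requires the last ratio to be at most $r$. Summing over steps gives $\Pr(V\le rv)\le2rE\tau\lesssim Lr$. Integrating this tail proves the second bound.

(b) The bound on $\zeta$ follows from (a) with $h=L^2/n$. The bound on $Y$ is trivial if $n<4L^2$, so suppose $\eta=L/\sqrt n\le1/2$.

The probability that some $V_t$ lies in $[(1-\eta)v,(1+\eta)v]$ is at most $4\eta E\tau\lesssim L^2/\sqrt n$. This event does not depend on the data. Outside it, Chernoff bounds show that $C_{\tau-1}$ holds more than $n$ rows and $C_\tau$ holds at most $n$, except with probability $O(e^{-cL^2})$ for some $c>0$. In that case the leaf is $C_\tau$.

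If $NV\le L^2$, the error bound $\zeta=1$ is automatic. Otherwise, $C_\tau$ holds at least $NV/2$ rows except with probability $e^{-L^2/8}$. Hoeffding's inequality then gives the error bound except with probability $2e^{-L^2}$. Hence $Y\lesssim L^2/\sqrt n+Y'$, where $0\le Y'\le1$ and $EY'\lesssim e^{-cL^2}$ for some $c>0$.

(c) We use the potential nearest neighbor argument of Lin and Jeon (2006). A row can lie in the leaf at $\mathbf x$ only if the box spanned by its predictors and $\mathbf x$ holds at most $n$ rows. If that box has volume $\omega$, this event has probability at most
$$nE\big[(1+\mathrm{Bin}(N-1,\omega))^{-1}\big]\le n/(N\omega).$$
The expected number of such rows is therefore at most
$$n\int_{[0,1]^q}\prod_j\min\{N,|\xi_j-x_j|^{-1}\}\,d\xi\le n(2+2L)^q.$$

The pool depends only on the predictors and on these rows' responses. Compare $f_0$ with $f_0+h$, where $g=(\kappa,\dots,\kappa)$ and $h=c(nL^q)^{-1/2}$. For small $c$, the Kullback–Leibler divergence between the two laws of this information is at most $1/2$. Their total variation distance is then at most $1/2$. Under one of the two models, the pool errs by at least $h/2$ with probability at least $1/4$. □

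**Reduction to bias.** For $\alpha<1/2$ and any coupling of $X$ and $X'$,
$$|M_\alpha(X)-M_\alpha(X')|\le\frac{E|X-X'|}{1-2\alpha}. \tag{6}$$
Hence $|\vec F_\alpha(z)-f(\mathbf x)-M_\alpha(b)|\le(E\zeta+Y)/(1-2\alpha)$.

Put $\beta_\alpha=\sup_f|M_\alpha(b)|$. Every admissible $f$ arises from a binary model. By Lemma 3(b), the risk lies between $\beta_\alpha^2/2-O(L^4/n)$ and $2\beta_\alpha^2+O(L^4/n)$. Combining this with Lemma 3(c) yields
$$R_\alpha(N,n)=N^{o(1)}\big(\beta_\alpha^2+1/n\big), \tag{7}$$
uniformly for $\alpha$ bounded away from $1/2$. The same holds for the class in Proposition 4. Minimizing over $n$ shows that the index is $\theta$ whenever $\beta_\alpha=v^{\theta+o(1)}$.

**Proof of Proposition 1.** Because $EA'=0$, Lemmas 1(a) and 2 give
$$|Eb|\le E|A-A'|+ED^s\lesssim E[\tau\bar D^2]+ED^s\le v^{\theta(s)-o(1)}.$$
For the models in (5), with any $g$, Lemma 1(b) gives
$$Eb_1-Eb_0\gtrsim E\ell_1^s\ge v^{s(a+\eta)+I(a)+o(1)}.$$
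Choose the minimizing $a$ in (2) and let $\eta\downarrow0$. Thus $\beta_0=v^{\theta(s)+o(1)}$. □

**Proof of Proposition 2.** *Upper bound.* Fix a small $\varepsilon>0$, let $r=v^{p-\varepsilon}$, and let $\chi$ clip its argument to $[-r,r]$. By Lemma 1(b), $\Pr(D>r)<\alpha$ eventually. Then $M_\alpha(b)=M_\alpha(\chi(b))$. Also $M_\alpha(\chi(A'))=0$ by symmetry. By (6) and Lemma 2,
$$|M_\alpha(b)|\lesssim E|\chi(b)-\chi(A')|\lesssim E\min\{D^s,r\}+E[\tau\bar D\min\{D,r\}]\lesssim E[\tau\min\{\bar D^s,r\}]. \tag{8}$$
Let $u=-I'(p/s)$. By (4), $0<u<s$, so $\min\{\bar D^s,r\}\le\bar D^ur^{1-u/s}$. Moreover, $\theta(u)=up/s+I(p/s)$. Lemma 1(a) now gives $\beta_\alpha\le v^{p+I(p/s)-\varepsilon-o(1)}$.

*Lower bound.* Use (5) with $g_2=\kappa$. Now let $r=v^{p+\varepsilon}$, where $0<\varepsilon<(s-1)p$. Lemmas 1 and 2 show that $\Pr(A\ne A')$ and $\Pr(B>r)$ tend to zero. So does
$$\Pr(|A'|\le r)\le E\min\{1,2r/(\kappa\ell_2)\}.$$
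By the symmetry of $A'$, both $\Pr(b_0>h)$ and $\Pr(b_1>h)$ tend to $1/2$, uniformly for $0\le h\le r$.

Let $\psi(\nu)$ be $(\nu-\alpha)/(1-2\alpha)$ clipped to $[0,1]$. Its slope near $1/2$ is at least one. Since $b_1\ge b_0$,
$$\begin{aligned}M_\alpha(b_1)-M_\alpha(b_0)&=\int\big[\psi(\Pr(b_1>h))-\psi(\Pr(b_0>h))\big]\,dh\\&\ge\int_0^r\Pr(A\le h<A+B)\,dh.\end{aligned} \tag{9}$$

Set the other entries of $g$ to zero and take $a=p/s$, so that $a_2>p$. Choose $\varepsilon$ and $\eta$ so small that $s\eta<\varepsilon$ and $a_2-\eta>p+\varepsilon$. On $W(a,\eta)$, eventually $B\ge2r$ and $|A|\le r/2$. The right side of (9) is therefore at least
$$\tfrac r2\Pr(W(a,\eta))\ge v^{p+I(p/s)+\varepsilon+o(1)}.$$
Letting $\varepsilon\downarrow0$ in both bounds gives $\beta_\alpha=v^{\theta_T+o(1)}$. The lower bound also holds uniformly for $0\le\alpha\le1/4$.

*Comparison.* The value $\theta_T$ is $sa+I(a)$ at $a=p/s$. By (4), this point is not the minimizer, so $\theta_T>\theta_L$. Also by (4), $\theta_T\le p+(s-1)^2p/s<sp$. □

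**Proof of Proposition 3.** By (4),
$$\frac sq-\theta_C\ge\frac{(s-1)(sq-1)}{sq^2}-\frac{(s-1)^2}{sq}=\frac{(s-1)(q-1)}{sq^2}>0.$$
For $\alpha\le1/4$, the risk bound follows from (7) and the uniform lower bound just proved. Near the median, (6) is no longer useful. For $\alpha\ge1/4$, we instead show that every quantile between the quartiles shifts when $f_0$ is replaced by $f_1$.

*Step 1: The models.* Fix a small $\varepsilon>0$ and put
$$a=\frac{p-3\varepsilon}s,\qquad\gamma=p-2\varepsilon-a>0,\qquad g=\kappa(v^\gamma,1,\dots,1),\qquad r=v^{p-\varepsilon}.$$
Let $W=W(a,\varepsilon/4)$ and $\pi=\Pr(W)\ge v^{I(a)+o(1)}$. The event $W$ is determined by $Z$. On it,
$$w\gtrsim v^{p-7\varepsilon/4},\qquad|A'|\lesssim v^{p-9\varepsilon/4},\qquad B\gtrsim v^{p-5\varepsilon/2}.$$
Hence, eventually, on $W$ we have
$$B>2(r+|A'|),\qquad\Pr(A'\le h\mid Z)\ge\tfrac12-\tfrac rw\ge\tfrac14\quad\text{for }|h|\le r. \tag{10}$$
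By (4), $I(a)<2/(3q)<\theta(1)$ for small $\varepsilon$. Lemmas 1(a) and 2 therefore give $\Pr(U\ne U')=o(\pi)$.

*Step 2: Few trees lie near any threshold.* Let $w_0=\kappa v^{(1+\gamma)/q}$ and $\Delta=w_0\pi/L^4$. Assume for now that $L/\sqrt n\le\Delta$.

A maximum is at least a geometric mean, so $w\ge w_0(V/v)^{1/q}$. Also $\zeta\le\Delta(v/V)^{1/2}$. Since $V\le v$ and $1/2+1/q\le1$, Lemma 3(a) gives
$$\sup_h\Pr(|A'-h|\le\Delta+\zeta)\le E\min\Big\{1,\frac{4\Delta}{w_0}\cdot\frac vV\Big\}\lesssim\frac\pi{L^2}. \tag{11}$$

Draw one training set from each model. By Lemma 3(b), $EY\lesssim L^2/\sqrt n\le\pi/L^3$ for each. With probability tending to one, both satisfy $Y\le\pi/L$. Fix two such training sets. Let $e_0$ and $e_1$ denote a tree's error $F_i(z)-1/2$ under them, where $0\le z<1$. Outside a set of trees of probability $o(\pi)$,
$$e_0\le A'+\zeta,\qquad e_1\ge A'+B-\zeta. \tag{12}$$

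*Step 3: The quantiles shift.* For $\nu\in[1/4,3/4]$, choose $h$ with $\Pr(A'\le h)=\nu+\pi/16$. Lemma 1(b) gives $\Pr(|A'|\le r)\to1$, so $|h|\le r$. By (11) and (12),
$$\Pr(e_0\le h)\ge\nu+\pi/16-o(\pi)>\nu.$$

Now take a tree that satisfies (12) and has $e_1\le h+\Delta$. Then $A'+B\le h+\Delta+\zeta$. Since $B\ge0$, either $|A'-h|\le\Delta+\zeta$ or $A'<h-\Delta-\zeta$. In the second case, $B\le2(h-A')\le2(r+|A'|)$, so $W$ fails by (10). Consequently,
$$\Pr(e_1\le h+\Delta)\le\Pr(A'\le h,\ W^c)+o(\pi)\le\nu+\frac\pi{16}-\frac\pi4+o(\pi)<\nu.$$

These estimates are uniform in $\nu$. Thus the $\nu$-quantile of $e_1$ exceeds that of $e_0$ by at least $\Delta$ for all $\nu\in[1/4,3/4]$. For every $\alpha\in[1/4,1/2]$, the two pools differ by at least $\Delta$, although the truth at $\mathbf x$ is the same. Their squared errors sum to at least $\Delta^2/2$, so $R_\alpha(N,n)\gtrsim\Delta^2$.

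*Step 4: Tuning.* If instead $L/\sqrt n>\Delta$, Lemma 3(c) gives $R_\alpha(N,n)\gtrsim\Delta^2/L^{q+2}$. In both cases, using Lemma 3(c) once more,
$$R_\alpha(N,n)\ge N^{-o(1)}\Big(v^{2[(1+\gamma)/q+I(a)]}+\frac1n\Big).$$
Minimize over $n$ and let $\varepsilon\downarrow0$. The expression in square brackets tends to $\theta_C$. □

**Proof of Proposition 4.** The proof of Proposition 1 applies with $g=(\kappa,\dots,\kappa)$, so the linear pool's index is unchanged.

For the trimmed pool's upper bound, use $r=v^{p-\varepsilon}$ and the first inequality in (8). When $U=U'$,
$$|\chi(b)-\chi(A')|\le\int_{-r}^r\mathbf 1\{|A'-h|\le D^s\}\,dh.$$
In this class $w\ge\kappa D/\sqrt q$, so the integral's expectation given $Z$ is $O(rD^{s-1})$. The event $U\ne U'$ contributes $O(rE[\tau\bar D])$. Therefore
$$\beta_\alpha\lesssim rE[\tau\bar D^{s-1}]\le v^{p+\theta(s-1)-\varepsilon-o(1)}.$$

For the lower bound, use (9) with $g=(\kappa,\dots,\kappa)$ and $r=v^{p+\varepsilon}$. Let $a<p$ minimize $(s-1)a+I(a)$, and take $\eta$ small. On $W(a,\eta)$, we have $\tau\bar D\to0$, so $U$ eventually has conditional density at least $1/2$. Also $r$, $\ell_1^s$, and all the other sides are $o(\ell_1)$.

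Fix $h\in[0,r]$ and $U_2,\dots,U_q$. The condition $h-\kappa\ell_1^s/12<A\le h$ then defines an interval for $U_1$ of length $\ell_1^{s-1}/12$, contained in $[-\frac12,\frac12]$. This condition implies $A\le h<A+B$. Hence
$$\beta_\alpha\gtrsim r\,v^{(s-1)(a+\eta)}\Pr(W(a,\eta)).$$
Apply Lemma 1(b) and let $\varepsilon,\eta\downarrow0$. The inequality $\theta_G<s/q$ follows from (2). □

**Proof of Proposition 5.** Let $r=v^pL$ and $\pi=\Pr(D\le r)$. Here $T=\log(1/v)$ is of order $L$.

We first show that $\pi\ge L^{-O(1)}$. Put $K=\lfloor2pT\rfloor$ and $c_1=1+\log(1/\delta)$. With probability $\gtrsim L^{-q}$, the first $q(K+1)$ steps cut each coordinate exactly $K+1$ times. Under $P_0$, the negative logarithms of a coordinate's last $K$ ratios sum to a gamma variable with shape $K$ and rate 2. By Stirling's formula, this sum lies in $[pT-c_1-1,\,pT-c_1]$ with probability $\gtrsim L^{-1/2}$.

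By the density comparison in Lemma 1, all $q$ sums do so with conditional probability $\gtrsim L^{-q/2}$. Every side then lies between $ev^p$ and $e^{c_1+1}v^p$. This cell has volume greater than $v$, so it contains $C_\tau$, and eventually $D\le r$.

Next, $\bar D$ is at most $D$ divided by the last ratio. Each ratio has conditional density at most 2, so
$$E[\tau\bar D;\,D\le r]\lesssim\sum_{t\ge1}t\Pr(\tau\ge t)\int_0^1\min\{1,r/h\}\,dh\lesssim rL^3.$$
Because $E[A';\,D\le r]=0$, Lemma 2 gives $|E[b;\,D\le r]|\lesssim r^s+r^2L^3\lesssim r^sL^3$.

If $Y\le\pi/2$, the retained trees have probability at least $\pi/2$. The pool's error at $z$ is then at most
$$\frac2\pi\big(|E[b;\,D\le r]|+E\zeta+2Y\big).$$
If $Y>\pi/2$, this bound exceeds one and holds trivially. By Lemma 3(b), the risk is at most $L^{O(1)}(v^{2s/q}+1/n)$. The stated choice of $n$ completes the proof. □
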